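# Level dynamics approach to the superposition of regular and chaotic energy levels in mushroom billiards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the Dirichlet spectrum of Bunimovich's mushroom billiard (desymmetrized, with a circular cap and a rectangular stalk). Its phase space consists of an integrable region, of relative volume $\mu$, and one ergodic chaotic region. Statistics are taken over the energy and over an interval of stalk lengths which shrinks to a point, not too fast, as the energy grows. We prove that every limiting joint law of the regular and chaotic levels is a mixture of laws under which the two sequences are independent. They are exactly independent if one of them has an ergodic limit. Hence the Berry–Tabor and Bohigas–Giannoni–Schmit conjectures for the two sequences, which we do not prove, imply the Berry–Robnik law.

Without any conjecture, we prove that the levels do not repel. For almost every stalk length, the limiting spacing distribution, if it exists, gives mass at least $\mu(1-\mu)s$ to $[0,s]$ for $0<s\le1$. The Rosenzweig–Porter ensembles have level repulsion at every positive coupling, so none of them gives the high-energy statistics of these billiards.

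## 1 Introduction

Random Matrix Theory [1] is the standard description of the fluctuations of quantum spectra on the scale of the mean level spacing. According to the conjecture of Bohigas, Giannoni and Schmit [2], the levels of a classically chaotic system with time-reversal symmetry fluctuate like those of the Gaussian Orthogonal Ensemble (GOE). For a generic integrable system, Berry and Tabor [3] predicted Poisson statistics. Their prediction has been proved for the two-point function of certain flat tori [4, 5].

Most systems with few degrees of freedom are neither integrable nor chaotic. They are *mixed*: regular and chaotic regions coexist in phase space. The cleanest example is the mushroom billiard of Bunimovich [6], which has exactly one region of each kind. Its spectrum has been measured in microwave cavities [7] and computed to high energies [8, 9].

Two different descriptions of mixed systems have been proposed. The first uses the $M\times M$ matrices of Rosenzweig and Porter [10],

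$$H=A+\frac{\lambda}{M}\,G, \tag{1.1}$$

where $A$ is diagonal with independent entries and $G$ is Gaussian. Datta and Kunz [11] reduced the correlation functions of (1.1) to finitely many integrals and showed that they depend on a single renormalized coupling constant. They suggested that this constant might be fixed by the ratio of the total to the regular phase space volume.

The second description is due to Berry and Robnik [12], following Percival [13]. It rests on three hypotheses: the regular levels are Poissonian, the chaotic levels follow the GOE, and *the two sequences are independent*. If $\mu$ is the regular fraction of phase space, the probability that an interval of $s$ mean spacings contains no level is then

$$\mathcal E(s)=e^{-\mu s}\,\mathcal E_{\rm GOE}\big((1-\mu)s\big). \tag{1.2}$$

The corresponding spacing density $P=\mathcal E''$ does not vanish at the origin, whereas the levels of (1.1) repel. Numerical work supports (1.2) at very high energies, but finds repulsion over a long intermediate range [9, 14]. Models of Rosenzweig–Porter type continue to be tested on billiards [15].

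The rigorous results on mushrooms concern eigenfunctions. Galkowski [16] proved a quantum ergodicity theorem for the chaotic region. Gomes [17] proved Percival's conjecture for almost every stalk length, using the flow of eigenvalues that Hassell [18] had introduced for the stadium. Gomes and Hassell [19] applied this flow to KAM systems. We know of no earlier theorem on the local level statistics of a mushroom billiard.

In this article we study the levels in an energy range $[N,2N]$. We average over an interval $T_N$ of stalk lengths which shrinks to an arbitrary value $t_0>0$. The limiting classical system is therefore fixed.

In the case $|T_N|\gg N^{-1}$, we show that every limit of the joint law of the two sequences is a mixture of independent superpositions (Theorem 1). The mixture disappears if either sequence has an ergodic limit. Thus *either one of the first two hypotheses of Berry and Robnik implies the third*, and together they imply (1.2) for most billiards of the ensemble (Theorem 4). These two hypotheses remain open.

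In the case $|T_N|\gg N^{-1/2}\log N$, which is only slightly more than a wavelength, we obtain results that need neither hypothesis. The regular spectrum, seen from a chaotic level, has the same asymptotic law as when it is seen from a random energy (Theorem 2). Moreover, the averaged proportion of spacings smaller than $s$ is at least a constant times $s$, down to any fixed negative power of $N$ (Theorem 3). For almost every individual stalk length, a limiting spacing density which is continuous at the origin must satisfy

$$P(0)\ \ge\ 2\mu(1-\mu). \tag{1.3}$$

This is exactly the contribution of regular–chaotic pairs to the Berry–Robnik value $P(0)=2\mu(1-\mu)+\mu^2$. It excludes the GOE, the Brody laws of positive exponent, and the ensembles (1.1) with $\lambda>0$.

The technique is the following. When the stalk is lengthened, the regular levels stand still. By quantum ergodicity, nearly all chaotic levels near a given energy move with the same velocity. These two facts are essentially those used in [17], and we prove them in the uniform form needed here. The new step is to use them on the scale of one spacing, where one sequence slides rigidly across the other. This gives the limiting statistics a second translation symmetry. The picture of levels as moving particles goes back to Pechukas [20].

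## 2 Generating Function

Fix $0<r<1$. For $t>0$ the billiard is

$$\Omega_t=Q\cup S_t,\qquad Q=\{x,y>0,\ x^2+y^2<1\},\qquad S_t=(0,r)\times(-t,0]. \tag{2.1}$$

This is one half of the usual mushroom, so that its reflection symmetry has been removed. Let $H_t=-\Delta$ with Dirichlet conditions, and let $E_1(t)\le E_2(t)\le\dots$ be its eigenvalues.

The phase space $\Omega_t\times S^1$, with points $(z,\omega)$, carries the Liouville measure $d\mathcal L=dz\,d\omega/2\pi$. The regular region is

$$\mathcal R=\{(z,\omega):z\in Q,\ |z\wedge\omega|\ge r\}.$$

Its complement $\mathcal C$ is the chaotic region. The total, regular and chaotic volumes are

$$A(t)=\frac\pi4+rt,\qquad A_{\rm reg}=\int_r^1\sqrt{1-u^2}\,du,\qquad A_{\rm ch}(t)=A(t)-A_{\rm reg}. \tag{2.2}$$

Dividing by $4\pi$ gives the level densities $\rho(t)$, $\rho_{\rm reg}$ and $\rho_{\rm ch}(t)$. We put $\mu(t)=A_{\rm reg}/A(t)$. An omitted argument in these quantities means $t=t_0$.

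Let $k_{m,l}$ be the $l$-th positive zero of the Bessel function $J_m$. The *regular levels* are

$$\lambda_\alpha=k_{m,l}^2,\qquad \alpha=(m,l),\quad m\ge2\text{ even},\quad r\,k_{m,l}\le m-\sqrt m. \tag{2.3}$$

They do not depend on $t$. The *chaotic levels* $c_j(t)$ are the rest of the spectrum, in the sense made precise in Section 2.1.

Throughout, $N\to\infty$ through the integers, and $T_N$ is a sequence of intervals with $\sup_{t\in T_N}|t-t_0|\to0$. Angular brackets denote the uniform average over $(E,t)\in[N,2N]\times T_N$. The levels near $E$ form two point processes,

$$X=\sum_\alpha\delta_{\lambda_\alpha-E},\qquad Y=\sum_j\delta_{c_j(t)-E}. \tag{2.4}$$

Writing $X(f)=\int f\,dX$, we describe their joint law by the *generating function*

$$\mathcal J_N(f,g)=\big\langle e^{-X(f)-Y(g)}\big\rangle,\qquad 0\le f,g\in C_c^\infty(\mathbb R). \tag{2.5}$$

We write $\mathcal J_N^t(f,g)$ for the average over $E$ alone. It describes the single billiard $\Omega_t$.

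### 2.1 The two sequences at finite energy

Consider the pairs (2.3) with $N^{1/4}\le m\le N$. There are $O(N^2)$ of them. For large $N$ they include all those with $\lambda_\alpha\in[N/4,4N]$, because $m<k_{m,l}<m/r$.

In Appendix B we construct real orthonormal functions $u_\alpha$, indexed by these pairs. They are supported in $\overline Q$, are independent of $t$, belong to the domain of every $H_t$, and satisfy

$$\|(H_t-\lambda_\alpha)u_\alpha\|=O(N^{-\infty}). \tag{2.6}$$

Here $O(N^{-\infty})$ means $O(N^{-K})$ for every $K$.

Let $\Pi$ be the orthogonal projector on their span. We define $c_1(t)\le c_2(t)\le\dots$ to be the eigenvalues of $(1-\Pi)H_t(1-\Pi)$ on $\ker\Pi$. They are the min-max values of the Dirichlet form on $H_0^1(\Omega_t)\cap\ker\Pi$. By (2.6), the operator

$$\widetilde H_t=\sum_\alpha\lambda_\alpha(u_\alpha,\cdot)\,u_\alpha+(1-\Pi)H_t(1-\Pi) \tag{2.7}$$

differs from $H_t$ by an operator of norm $O(N^{-\infty})$. Its ordered eigenvalues $\widetilde E_n(t)$, which are the union of the two sequences, therefore satisfy

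$$\sup_n|\widetilde E_n(t)-E_n(t)|=O(N^{-\infty}), \tag{2.8}$$

uniformly in $t$.

Put $W_N=[N/2,3N]$. By (A.1), (B.3) and (2.8), an interval $I\subset W_N$ contains

$$\rho_{\rm reg}|I|+o(N)\ \text{ regular levels and }\ \rho_{\rm ch}(t)|I|+o(N)\ \text{ chaotic levels}, \tag{2.9}$$

uniformly in $I$ and in $t$ near $t_0$.

### 2.2 Evaluation of the level velocities

Extension by zero to a longer stalk preserves the condition $\Pi\psi=0$. Hence each $c_j(t)$ is non-increasing.

To compute its derivative, we map $\Omega_t$ onto $\Omega_{\kappa t}$ by stretching the stalk by a factor $\kappa$. This leaves $Q$, and hence the constraint, unchanged. The Dirichlet form and the squared norm become

$$\int_Q|\nabla\psi|^2+\int_{S_t}\big(\kappa\psi_x^2+\kappa^{-1}\psi_y^2\big),\qquad \int_Q\psi^2+\kappa\int_{S_t}\psi^2. \tag{2.10}$$

On the fixed Hilbert space $H_0^1(\Omega_t)\cap\ker\Pi$, these forms are represented by a positive invertible operator $B_\kappa$ and a compact operator $K_\kappa$. The numbers $1/c_j$ are the eigenvalues of the analytic self-adjoint family $B_\kappa^{-1/2}K_\kappa B_\kappa^{-1/2}$.

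By analytic perturbation theory [21], each $c_j$ is continuous and piecewise analytic. Outside a countable set of $t$, which we ignore from now on, there are real orthonormal eigenfunctions $\psi_j$ such that

$$V_j:=-\frac{\dot c_j}{c_j}=\frac1t\int_{S_t}\Big(\psi_j^2+\frac{(\partial_y\psi_j)^2-(\partial_x\psi_j)^2}{c_j}\Big). \tag{2.11}$$

Since $\int|\nabla\psi_j|^2=c_j$ and $c_j$ is non-increasing,

$$0\le V_j\le 2/t. \tag{2.12}$$

**Lemma 1.** *Let $v=r/A_{\rm ch}$. For any intervals $T_N$ shrinking to $t_0$,*

$$\sup_{t\in T_N}\ \frac1N\sum_{c_j(t)\in W_N}|V_j(t)-v|\longrightarrow0. \tag{2.13}$$

*Proof.* It is enough to treat an arbitrary sequence $t_N\to t_0$, and we may pass to subsequences. We use the defect measures recalled in Appendix A. They apply to the $u_\alpha$ and to the $\psi_j$, since both are approximate eigenfunctions of $H_{t_N}$ with error $O(N^{-\infty})$.

Fix a countable dense family of symbols $b$, and choose $j$ uniformly among the indices with $c_j\in W_N$. The sequence of matrix elements $(\psi_j,{\rm Op}(b)\psi_j)$ is a random point of a compact metrizable space. Along a subsequence it converges in law. Every point in the support of the limit is a limit of such matrix elements, and so defines a defect measure. We obtain a random measure $w$ of mass at most one. In the same way the $u_\alpha$ give a random measure $w'$.

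We first find the mean of $w$. For $\varphi\in C_c^\infty(0,\infty)$, the operator $\varphi(H_t/N)-\varphi(\widetilde H_t/N)$ has rank $O(N)$ and norm $O(N^{-\infty})$. Hence the local Weyl law (A.3) also holds for the eigenbasis of $\widetilde H_t$. By (A.1) we may replace $\varphi$ by the indicator of $[1/2,3]$. With (2.9), this gives

$$A_{\rm reg}\,\mathbb Ew'+A_{\rm ch}\,\mathbb Ew=\mathcal L. \tag{2.14}$$

By Appendix B, $w'(\mathcal C)=0$. On $\mathcal C$, the measure $\mathbb Ew$ therefore equals $w_*:=\mathcal L|_{\mathcal C}/A_{\rm ch}$, which already has mass one. It follows that $\mathbb Ew=w_*$, and that $w$ is almost surely a probability measure.

Next we show that $w$ does not fluctuate. Any fixed $w_*$-null set is almost surely $w$-null. The sets $\mathcal G_\tau$ of Appendix A have full Liouville measure. By Fubini's theorem, almost surely $w(\mathcal G_\tau)=1$ for almost every $\tau$. By (A.4), $w$ is invariant under the billiard flow $\Phi^\tau$ for these $\tau$.

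The flow is ergodic on $\mathcal C$. The time averages of each $b$ thus converge to $w_*(b)$ outside a $w_*$-null set, which is almost surely $w$-null. Integrating these averages against $w$ gives $w(b)=w_*(b)$. Hence $w=w_*$ almost surely.

Finally, consider any sequence of functions $\psi_j$ with defect measure $w_*$. The densities $\psi_j^2$ and $|\nabla\psi_j|^2/c_j$ have mass one, and by (A.2) so do their interior limits. No mass escapes to the boundary, and we may use (A.2) with the indicator of the stalk. Over the stalk, $w_*$ is isotropic and has mass $rt_0/A_{\rm ch}$. The gradient terms in (2.11) cancel in the limit, and $V_j\to v$.

For the uniformly chosen index, therefore, $V_j\to v$ in probability. With the bound (2.12), this proves (2.13). ∎

### 2.3 The generating function in the limit of infinite energy

By (2.9), $\langle X(f)\rangle\to\rho_{\rm reg}\int f$ and $\langle Y(g)\rangle\to\rho_{\rm ch}\int g$. The laws of $(X,Y)$ are therefore tight in the vague topology. A bounded shift of $E$ changes (2.5) by $O(1/N)$, so every limit point is invariant under simultaneous translations of $X$ and $Y$.

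We write $f_\xi=f(\cdot+\xi)$. For a stationary point process $Z$, the limit

$$L_f(Z)=\lim_{R\to\infty}\frac1R\int_0^R e^{-Z(f_\xi)}\,d\xi \tag{2.15}$$

exists almost surely. It is the generating function of the ergodic component to which $Z$ belongs.

**Theorem 1.** *Assume that $N|T_N|\to\infty$.*

*(a) Every limit point of the law of $(X,Y)$ is invariant under separate translations of $X$ and of $Y$. It is a mixture of product laws, with generating function*

$$\mathcal J(f,g)=\mathbb E\big[L_f(X)\,L_g(Y)\big]. \tag{2.16}$$

*(b) If, in such a limit, either $X$ or $Y$ is ergodic, then $X$ and $Y$ are independent.*

*(c) If either $X$ or $Y$ converges in law to a mixing process, then the factorization holds for most individual billiards:*

$$\mathcal J_N^t(f,g)-\mathcal J_N^t(f,0)\,\mathcal J_N^t(0,g)\longrightarrow0 \tag{2.17}$$

*in probability, for $t$ uniform in $T_N$.*

The Poisson process and the bulk process of the GOE are both mixing, the latter by the decay of its cluster functions [1].

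*Proof.* Fix $\xi\in\mathbb R$. For $\zeta$ between $0$ and $\xi$, put

$$t_\zeta=t+\frac{\zeta}{vE},\qquad y(\zeta)=\sum_j g\big(c_j(t_\zeta)-E+\zeta\big). \tag{2.18}$$

Then $y(0)=Y(g)$, the function $y$ is absolutely continuous, and

$$y'(\zeta)=\sum_j g'\big(c_j(t_\zeta)-E+\zeta\big)\Big(1-\frac{c_j(t_\zeta)}{E}\,\frac{V_j(t_\zeta)}{v}\Big). \tag{2.19}$$

Only levels with $c_j=E+O(1)$ contribute. For them the last factor is $1-V_j/v+O(1/N)$.

For fixed $E$ and $\zeta$, we change the variable of integration from $t$ to $t'=t_\zeta$. The new variable lies in an interval $T_N'$, obtained by enlarging $T_N$ by $O(1/N)$, and $|T_N'|/|T_N|\to1$. Integrating next over $E$, we get

$$\langle|y'(\zeta)|\rangle\le\frac{\|g'\|_{L^1}}{N|T_N|}\int_{T_N'}\ \sum_{c_j(t')\in W_N}\Big(\Big|1-\frac{V_j(t')}{v}\Big|+O(1/N)\Big)dt'. \tag{2.20}$$

By Lemma 1, this tends to zero uniformly in $\zeta$. Hence

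$$\big\langle e^{-X(f)-y(\xi)}\big\rangle=\mathcal J_N(f,g)+o(1).$$

On the other hand, $X$ does not depend on $t$. The substitution $t'=t_\xi$ thus shows that the same average equals $\mathcal J_N(f,g_\xi)+O(1/(N|T_N|))$. We conclude that

$$\mathcal J_N(f,g_\xi)-\mathcal J_N(f,g)\longrightarrow0. \tag{2.21}$$

Together with stationarity, this gives $\mathcal J(f_\xi,g_{\xi'})=\mathcal J(f,g)$ for all $\xi,\xi'$ and every limit point. We average over $(\xi,\xi')\in[0,R]^2$ and let $R\to\infty$. This proves (a).

If $X$ is ergodic, $L_f(X)$ is the constant $\mathcal J(f,0)$, and (2.16) factorizes. The same holds if $Y$ is ergodic. This proves (b).

For (c), suppose that $X$ converges to a mixing process; the other case is symmetric. Let $L$ be the limit of $\mathcal J_N(f,0)$, and put

$$p_\xi=e^{-X(f_\xi)}-L,\qquad q_\xi=e^{-Y(g_\xi)},\qquad \Delta(t)=\mathcal J_N^t(f,g)-L\,\mathcal J_N^t(0,g).$$

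Up to $O(R/N)$, $\Delta(t)$ is the average over $E$ of $R^{-1}\int_0^Rp_\xi q_\xi\,d\xi$. By the Cauchy–Schwarz inequality, and the independence (b) in every limit point,

$$\limsup_N\,\langle\Delta^2\rangle\le\frac1{R^2}\int_0^R\!\!\int_0^R\big|\mathbb E\,p_\xi p_{\xi'}\big|\,d\xi\,d\xi'. \tag{2.22}$$

The expectation refers to the limit of $X$. By mixing, the right side tends to zero as $R\to\infty$. Thus $\Delta\to0$ in probability. The case $g=0$ gives $\mathcal J_N^t(f,0)\to L$ in probability, and (2.17) follows. ∎

### 2.4 The density of the chaotic levels

The mixture in (2.16) leaves open the possibility that the statistics of both sequences drift slowly with the energy, in a correlated way. For the mean density of chaotic levels, we can exclude this without any conjecture. Define the measure

$$\nu_N(B)=\frac1{|T_N|}\int_{T_N}\#\{j:c_j(t)\in B\}\,dt, \tag{2.23}$$

and assume that

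$$\sqrt N\,|T_N|/\log N\longrightarrow\infty. \tag{2.24}$$

**Theorem 2.** *Under (2.24), the following hold uniformly over Borel sets $B\subset W_N$:*

$$\nu_N(B)=\rho_{\rm ch}|B|+o(N),\qquad \nu_N(B)\ge\Big(\frac{rt_0}{8\pi}-o(1)\Big)|B|. \tag{2.25}$$

*Consequently, for bounded measurable $g$ of compact support, and uniformly over all measurable functionals $|F|\le1$,*

$$\langle F(X)\,Y(g)\rangle=\langle F(X)\rangle\ \rho_{\rm ch}\!\int g\ +\ o(1). \tag{2.26}$$

*Proof.* Let $t_-<t_+$ be the endpoints of $T_N$. The number of chaotic levels which cross the energy $e$ is

$$n(e)=\#\{j:c_j(t_+)\le e\}-\#\{j:c_j(t_-)\le e\}.$$

The regular levels do not move, so we may replace the $c_j$ by the $\widetilde E_n$ in this difference. By (2.8), (A.1) and (2.24),

$$n(e)=\frac{r|T_N|\,e}{4\pi}\,(1+o(1)), \tag{2.27}$$

uniformly on $W_N$. Each $c_j$ is monotone and absolutely continuous, so the substitution $e=c_j(t)$ gives

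$$\frac1{|T_N|}\int_{T_N}\sum_j\mathbf 1_B(c_j)\,V_j\,dt=\frac1{|T_N|}\int_B\frac{n(e)}{e}\,de=\frac{r|B|}{4\pi}\,(1+o(1)). \tag{2.28}$$

By Lemma 1, the left side is $v\,\nu_N(B)+o(N)$. Since $r/(4\pi v)=\rho_{\rm ch}$, this is the first assertion. By (2.12), the left side is also at most $(2/t_-)\,\nu_N(B)$, which is the second.

Finally, $F(X)$ is a function $\widehat F(E)$ of the energy alone. Hence

$$\langle F(X)Y(g)\rangle=\frac1N\int\nu_N(de)\int_N^{2N}\widehat F(E)\,g(e-E)\,dE.$$

The inner integral is bounded by $\|g\|_{L^1}$ and vanishes outside $W_N$. By (2.25), replacing $\nu_N(de)$ by $\rho_{\rm ch}\,de$ produces an error $o(1)$. ∎

## 3 The spacing distribution: Absence of level repulsion

We now turn to the full spectrum. Let $s_n=\rho(t)\,(E_{n+1}(t)-E_n(t))$ be the unfolded spacings. Their distribution function and its integral are

$$F_N(s;t)=\frac{\#\{n:\ N\le E_n(t)\le2N,\ s_n\le s\}}{N\rho(t)},\qquad D_N(s;t)=\int_0^sF_N(u;t)\,du. \tag{3.1}$$

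Note that $F_N(s;t)\ge D_N(s;t)/s$. We say that a distribution function $F$ has *level repulsion* if $F(s)=o(s)$ as $s\to0$.

**Theorem 3.** *(a) Under (2.24), for each fixed $0<s\le1$,*

$$\liminf_N\ \langle D_N(s;t)\rangle\ \ge\ \mu(1-\mu)\,s^2. \tag{3.2}$$

*(b) Let $\sigma=rt_0/A(t_0)$ be the relative area of the stalk. Under (2.24), for every $K$ and uniformly in $N^{-K}\le s\le1$,*

$$\langle D_N(s;t)\rangle\ \ge\ \big(\tfrac12\mu\sigma-o(1)\big)\,s^2. \tag{3.3}$$

*(c) For almost every $t>0$, and all $0<s\le1$,*

$$\limsup_N\ D_N(s;t)\ \ge\ \mu(t)\big(1-\mu(t)\big)\,s^2. \tag{3.4}$$

*Proof.* An interval which contains $n$ levels contains $(n-1)_+$ pairs of consecutive levels. A consecutive pair at distance $\delta$ lies in $[E,E+d]$ for a set of energies $E$ of length $(d-\delta)_+$.

Take $d=s/\sup_{T_N}\rho(t)$ and $I_N=[N+\sqrt N,\,2N-\sqrt N]$. Let $n_1=X([0,d])$ and $n_2=Y([0,d])$. The preceding remarks and (2.8) give

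$$D_N(s;t)\ \ge\ \frac1N\int_{I_N}(n_1+n_2-1)_+\,dE\ -\ O(N^{-\infty}). \tag{3.5}$$

For non-negative integers,

$$(n_1+n_2-1)_+\ \ge\ n_1+(n_2-1)\,\mathbf 1_{n_1\ge1}. \tag{3.6}$$

The number $n_1$ does not depend on $t$, and the average of $n_2$ over $t$ is $\beta(E)=\nu_N([E,E+d])$. Therefore

$$\langle D_N(s;t)\rangle\ \ge\ \frac1N\int_{I_N}\big[n_1+(\beta(E)-1)\mathbf 1_{n_1\ge1}\big]\,dE\ -\ O(N^{-\infty}). \tag{3.7}$$

Suppose that $\beta(E)$ is replaced by a constant $\beta\le1$. The integrand is then at least $\beta n_1$, because $\mathbf 1_{n_1\ge1}\le n_1$. Moreover, by (2.9), uniformly in $0<s\le1$,

$$\frac1N\int_{I_N}n_1\,dE=(\rho_{\rm reg}+o(1))\,d=(\mu+o(1))\,s. \tag{3.8}$$

By the first part of (2.25), $N^{-1}\int_{I_N}|\beta(E)-\rho_{\rm ch}d|\,dE\to0$. We may thus use $\beta=\rho_{\rm ch}d$ in (3.7), with an error $o(1)$. This constant tends to $(1-\mu)s<1$, which proves (a).

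By the second part of (2.25), $\beta(E)\ge(\sigma/2-o(1))s$ for every $E\in I_N$. This proves (b).

For (c), fix $s$ and a compact interval $T\subset(0,\infty)$. The functions $D_N(s;\cdot)$ are uniformly bounded near $T$. Up to $o(1)$, their integral over $T$ is unchanged if $D_N(s;t_0)$ is replaced by its mean over $[t_0,t_0+N^{-1/4}]$. Part (a) applies to each of these means. Using Fatou's lemma in both directions, we obtain

$$\int_T\limsup_N D_N(s;t)\,dt\ \ge\ \liminf_N\int_TD_N(s;t)\,dt\ \ge\ s^2\int_T\mu(t)(1-\mu(t))\,dt. \tag{3.9}$$

Since $T$ is arbitrary, (3.4) holds for almost every $t$. We apply this to rational $s$ and use monotonicity in $s$. ∎

Suppose that $t$ is as in (c) and that $F_N(\cdot\,;t)$ converges weakly to $F$. Then $\int_0^sF\ge\mu(t)(1-\mu(t))s^2$, and hence

$$F(s)\ge\mu(t)\big(1-\mu(t)\big)\,s,\qquad 0<s\le1. \tag{3.10}$$

Thus $F$ has no level repulsion. If it has a density which is continuous at the origin, the integrated inequality gives (1.3).

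## 4 The spacing distribution: The Berry–Robnik law

**Theorem 4.** *Let $N|T_N|\to\infty$. Assume that $X$ converges in law to the Poisson process of density $\rho_{\rm reg}$, and $Y$ to the bulk process of the GOE with density $\rho_{\rm ch}$. Then, for every $s>0$,*

$$F_N(s;t)\longrightarrow 1+\frac{d}{ds}\Big[e^{-\mu s}\,\mathcal E_{\rm GOE}\big((1-\mu)s\big)\Big] \tag{4.1}$$

*in probability, for $t$ uniform in $T_N$.*

The first assumption concerns only the zeros of Bessel functions. No assumption is made about the relation between the two sequences.

*Proof.* Both limits are mixing. By Theorem 1(c) and its proof, $\mathcal J_N^t(f,f)$ converges in probability to the generating function of their independent superposition.

For any point process $Z$ and interval $I$, the probability that $Z(I)=0$ is at most $\mathbb Ee^{-Z(f)}$ if $f$ is supported in $I$. It is at least $\mathbb Ee^{-Z(f)}-e^{-K}$ if $f\ge K$ on $I$.

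Let $\mathcal E_N(s;t)$ be the fraction of energies $E\in[N,2N]$ for which $X+Y$ has no point in $[0,s/\rho(t)]$. The limiting process is stationary, so it almost surely has no point at an endpoint of this interval. The two bounds therefore show that $\mathcal E_N(s;t)$ converges in probability to the function $\mathcal E(s)$ of (1.2).

Since $(n-1)_+=n-1+\mathbf 1_{n=0}$, the counting argument which led to (3.5), together with (2.9), gives

$$D_N(s;t)=s-1+\mathcal E_N(s;t)+o(1). \tag{4.2}$$

The functions $D_N(\cdot\,;t)$ are convex and their limit is differentiable. Their right derivatives $F_N$ therefore converge as well. ∎

## 5 The Rosenzweig–Porter ensembles

It remains to compare Theorem 3 with the model (1.1). Level repulsion in this model is known from the explicit solution of the unitary case [22], and from perturbation theory in the orthogonal case [23]. We give a short proof, based on Minami's method [24], which covers every coupling.

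**Proposition 5.** *In (1.1), let the diagonal entries $a_i$ of $A$ be independent with a common bounded density $\nu$. Let $G$ belong to the GOE or the GUE, with off-diagonal entries of unit variance, and let $\lambda>0$. The number $n_I$ of eigenvalues in any interval $I$ of length $s/M$, $0<s\le1$, satisfies*

$$\mathbb E\,n_I(n_I-1)\le C\,s^{5/2}, \tag{5.1}$$

*where $C$ depends only on $\lambda$ and $\|\nu\|_\infty$.*

*Proof.* Write $I=[x_0,x_1]$ and $\eta=s/M$, and let $P_I$ be the spectral projector of $H$ on $I$. A superscript $(ij)$ denotes a principal $2\times2$ submatrix. We have

$$n_I(n_I-1)=\sum_{i\ne j}\det P_I^{(ij)},\qquad P_I\le2\eta\ {\rm Im}\,(H-x_0-i\eta)^{-1}. \tag{5.2}$$

By (A.6), the average of $\det P_I^{(ij)}$ over $a_i,a_j$ is at most $Cs^2/M^2$, whatever the values of the other variables. This determinant vanishes unless $n_I\ge2$. It thus suffices to include $\{n_I\ge2\}$ in an event of probability at most $C\sqrt s$ which does not involve $a_i,a_j$.

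Remove the rows and columns $i,j$, and let $\varepsilon_k$ be the eigenvalues of the remaining matrix. By (A.5), the probability that some $\varepsilon_k$ lies within $\delta=\sqrt s/M$ of $I$ is at most $C\sqrt s$. On the complementary event $\mathcal B$, consider the Schur complement

$$\Sigma(x)=H^{(ij)}-x-\sum_k\frac{h_kh_k^*}{\varepsilon_k-x},\qquad x\in I. \tag{5.3}$$

Given the remaining matrix, the $h_k$ are Gaussian two-component vectors with $\mathbb E|h_k|^2=2\lambda^2/M^2$.

By the law of inertia, $n_I\ge2$ forces $\Sigma(x_0)\ge0\ge\Sigma(x_1)$. Hence

$$|\Sigma(x_0)_{12}|\ \le\ \gamma:={\rm tr}\big(\Sigma(x_0)-\Sigma(x_1)\big)=\eta\Big(2+\sum_k\frac{|h_k|^2}{(\varepsilon_k-x_0)(\varepsilon_k-x_1)}\Big). \tag{5.4}$$

This inequality does not involve $a_i,a_j$. The entry $H_{ij}$ is independent of the $h_k$ and $\varepsilon_k$, and its real part has density at most $CM$. The probability that $\mathcal B$ and (5.4) both occur is therefore at most

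$$CM\,\mathbb E[\gamma\mathbf 1_{\mathcal B}]\le Cs\Big(1+\frac1{M\delta}\Big)\le C\sqrt s,$$

where we used (A.5) to bound the sum over $k$. ∎

Since $(n_I-1)_+\le n_I(n_I-1)$, the counting argument of Section 3 shows that any limiting spacing distribution $F$ of (1.1), at a positive density of states, satisfies $\int_0^sF=O(s^{5/2})$. This is incompatible with (3.4).

Hence, *for almost every stalk length, the spacing distribution of the mushroom does not converge to that of a Rosenzweig–Porter ensemble with positive coupling.* This concerns the limit of infinite energy. It does not prevent such ensembles from describing tunnelling effects at finite energy.

## Appendix A: Mathematical Preliminaries

We list the published results which are used above.

**Classical dynamics** [6]. For $0<r<1$ and $t>0$, almost every trajectory meets the boundary only transversally, at smooth points, and finitely often in bounded time. The billiard flow $\Phi^\tau$ preserves $\mathcal L$ and is ergodic on $\mathcal C$. The result of [6] concerns the whole mushroom, whose flow has ours as a factor.

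**Weyl's law** [25, 26]. As $e\to\infty$,

$$\#\{n:E_n(t)\le e\}=\rho(t)\,e+O(\sqrt e\log e). \tag{A.1}$$

The constant depends only on a bound $C\epsilon$ for the area of the $\epsilon$-neighbourhood of the boundary in the domain. It is thus uniform for $t$ in compact subsets of $(0,\infty)$.

**Defect measures** [27, 28]. Let $t_N\to t_0$ and $\Omega=\Omega_{t_0}$. For $b\in C_c^\infty(\Omega\times S^1)$, let ${\rm Op}(b)$ be a pseudodifferential operator of order zero with principal symbol $b$, whose kernel has compact support in $\Omega\times\Omega$.

Let $\psi_N$ be unit vectors in the domain of $H_{t_N}$, with $\|(H_{t_N}-e_N)\psi_N\|=O(1)$ and $e_N\to\infty$. Along a subsequence, $(\psi_N,{\rm Op}(b)\psi_N)\to w(b)$ for all $b$. Here $w$ is a positive measure of mass at most one, called the defect measure. For $\phi\in C_c^\infty(\Omega)$,

$$\int\phi\,|\psi_N|^2\to\int\phi\,dw,\qquad \frac1{e_N}\int\phi\,|\partial_x\psi_N|^2\to\int\phi\,\omega_x^2\,dw, \tag{A.2}$$

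and similarly for $y$.

If $\Psi_n$ are orthonormal eigenfunctions of $H_{t_N}$ and $\varphi\in C_c^\infty(0,\infty)$, the local Weyl law states that

$$\frac{4\pi}{N}\sum_n\varphi(E_n/N)\,(\Psi_n,{\rm Op}(b)\Psi_n)\to\int\varphi(u)\,du\int b\,d\mathcal L. \tag{A.3}$$

Let $\mathcal G_\tau$ be the set of interior phase points whose trajectory, up to time $\tau$, has finitely many reflections, all transversal and at smooth points, and ends in the interior. The propagation theorem states that

$$w(\Phi^\tau B)=w(B)\qquad\text{for Borel sets }B\subset\mathcal G_\tau. \tag{A.4}$$

The references treat a fixed domain, but the proofs are local and apply equally to $\Omega_{t_N}$. Formula (A.3) uses only the small-time heat kernel on a compact subset of $\Omega$. Formula (A.4) is proved one reflection at a time. Near the bottom wall one translates by $t_N-t_0$, which fixes the wall and does not change the defect measure.

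**The estimates of Wegner and Minami** [29, 24, 30]. Let $H=H_0+{\rm diag}(a_1,\dots,a_M)$, where $H_0$ is any Hermitian matrix and the $a_i$ are independent with bounded density $\nu$. For every interval $I$,

$$\mathbb E\,n_I\le M\|\nu\|_\infty|I|. \tag{A.5}$$

For $i\ne j$ and ${\rm Im}\,z>0$, the average over $a_i,a_j$ alone satisfies

$$\mathbb E_{a_i,a_j}\det\big[{\rm Im}\,(H-z)^{-1}\big]^{(ij)}\le\pi^2\|\nu\|_\infty^2. \tag{A.6}$$

## Appendix B: Properties of the regular modes

The construction below is that of [17], with a cutoff which depends on $m$. In polar coordinates $(\varrho,\theta)$, the normalized Dirichlet eigenfunctions of $Q$ are

$$e_\alpha=C_\alpha\,J_m(k\varrho)\sin m\theta,\qquad k=k_{m,l},\quad m\ge2\text{ even}.$$

We extend them by zero and consider the pairs (2.3), for which $m<k<m/r$.

We use the following properties of Bessel functions [31]: $J_m(m)\sim cm^{-1/3}$, $|J_m'|\le1$, $2J_m'=J_{m-1}-J_{m+1}$, and Kapteyn's inequality

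$$\big|J_n\big(n\sqrt{1-u^2}\big)\big|\le e^{-n({\rm artanh}\,u-u)}\le e^{-nu^3/3},\qquad0\le u<1. \tag{B.1}$$

The first two show that $J_m(k\varrho)\ge cm^{-1/3}$ on an interval of length $cm^{-4/3}$ ending at $\varrho=m/k\in(r,1)$. Hence $C_\alpha=O(m)$.

Put $r_m=r(1+\tfrac12m^{-1/2})$. For $\varrho\le r_m$, (2.3) gives $k\varrho\le m-\tfrac12\sqrt m$. By (B.1) with $n=m$ and $n=m\pm1$, both $e_\alpha$ and $\partial_\varrho e_\alpha$ are $O(\exp(-cm^{1/4}))$ in this region.

Choose a smooth function $\chi_m(\varrho)$ which vanishes for $\varrho\le(r+r_m)/2$, equals one for $\varrho\ge r_m$, and has first and second derivatives $O(m)$. The function $\chi_me_\alpha$ vanishes near the opening of the stalk. It therefore belongs to the domain of every $H_t$, and

$$\|\chi_me_\alpha-e_\alpha\|+\|(H_t-\lambda_\alpha)\chi_me_\alpha\|=O\big(\exp(-cm^{1/4})\big). \tag{B.2}$$

For $N^{1/4}\le m\le N$, there are $O(N^2)$ such functions, and $\lambda_\alpha=O(N^2)$. Their Gram matrix is $\Gamma=1+O(N^{-\infty})$ in norm. Applying $\Gamma^{-1/2}$ gives the orthonormal functions $u_\alpha$. They satisfy (2.6) and $\|u_\alpha-e_\alpha\|=O(N^{-\infty})$.

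In $Q$ we have $(\partial_\theta^2-(m/k)^2\Delta)e_\alpha=0$. Along a sequence with $m/k\to\ell\ge r$, the defect measure in $Q$ is carried by the zeros of the limiting principal symbol, that is, by $|z\wedge\omega|=\ell$. The $u_\alpha$ vanish in the stalk and for $\varrho\le r$. Hence all their defect measures are carried by $\mathcal R$.

Finally, uniformly for $m\le k\le m/r$, the number of zeros of $J_m$ in $(0,k]$ is

$$\frac1\pi\int_m^k\sqrt{1-m^2/u^2}\,du+o(m).$$

This is the one-dimensional Weyl law for Bessel's equation; see [32] for a sharper form. Summing over even $m$, we obtain

$$\#\{\alpha:\lambda_\alpha\le e\}=\frac1{2\pi}\int_0^{\sqrt e}\!dk\int_{rk}^k\sqrt{1-m^2/k^2}\,dm+o(e)=\rho_{\rm reg}\,e+o(e). \tag{B.3}$$
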